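# Conic Programs with Primal and Dual Quadratic Growth: First-Order Complexity and the Dimension of the Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strictly complementary semidefinite programs have quadratic growth on both the primal and the dual side, which makes the outer iterations of augmented Lagrangian methods (ALMs) converge linearly. It has been unclear what this growth implies for the total number of matrix–vector products and cone projections when solutions are not unique. We show that the answer depends on the dimension $m$ of the primal–dual solution set.

Consider a conic program, or any smooth convex–concave problem, on a domain of radius $R$, with primal and dual quadratic growth and condition number $\kappa$. Given these constants, a deterministic proximal ALM reaches distance $\epsilon$ from the solution set in $\tilde O(\kappa(m+1)^2)$ first-order oracle calls. Here $\tilde O$ hides a power of $\log(2\kappa(m+1)R/\epsilon)$. The bound is independent of the ambient dimension and needs no strict complementarity. If either the primal or the dual solution is unique and $m$ is known, $\tilde O(\kappa(m+1))$ calls suffice. Conversely, if the cone is accessed only through projections, deterministic methods need $\Omega(\kappa\min\{m,R/\epsilon\})$ calls in the worst case, even with a unique primal solution. All bounds count oracle calls only.

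## 1 Introduction

This paper concerns the pair of conic programs

$$p^\star=\min_x\ \{\langle c,x\rangle : Ax=b,\ x\in\mathcal K\},\tag{P}$$

$$\max_y\ \{\langle b,y\rangle : c-A^*y\in\mathcal K^*\},\tag{D}$$

where $A$ is a linear map between Euclidean spaces, $\mathcal K$ is a closed convex cone, and $\mathcal K^*$ is its dual. Semidefinite programs (SDPs) are the main example.

The convergence theory of ALMs [2, 3] rests on growth of the objective away from the solution set. Liao, Ding and Zheng [1] proved that a strictly complementary SDP has quadratic growth on both sides, over any compact set containing a solution. For a bounded primal solution set, they deduced linear convergence of the primal and dual ALM iterates. An important feature of their result is that it allows multiple solutions.

That rate counts outer iterations. Each one solves a subproblem to increasing accuracy, so the cost of a first-order implementation is a separate question. Let $\kappa$ be the ratio of $\|A\|$ to the growth constant. Restarting a standard primal–dual method reaches distance $\epsilon$ with $O(\kappa R/\epsilon)$ products and projections, exponentially more than the number of outer iterations. We ask whether primal and dual quadratic growth allow a total cost polylogarithmic in $1/\epsilon$, independent of the ambient dimension, when solutions are not unique.

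**Our contributions.** Let $m$ be the dimension of the primal–dual solution set.

On the algorithm side:

(a) Under primal and dual quadratic growth with a known constant, $\tilde O(\kappa(m+1)^2)$ oracle calls suffice (Theorem 1). The solution set may have any shape, and neither its affine hull nor $m$ has to be known.

(b) If one side has a unique solution and $m$ is known, $\tilde O(\kappa(m+1))$ calls suffice (Theorem 2).

(c) Both results rest on a balancing procedure (Lemma 2), which chooses the anchors of proximal ALM steps so that their residuals cancel on average.

On the problem structure side:

(a) We construct conic programs with two-sided growth on which any deterministic method that uses the cone only through projections needs $\Omega(\kappa\min\{m,R/\epsilon\})$ calls (Theorem 3).

(b) Hence Theorem 2 is optimal up to logarithms for $m\le R/\epsilon$, and the restart bound is optimal when $m$ is unrestricted. If neither side has a unique solution, a gap between $m$ and $m^2$ remains.

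**Related works.**

**Growth conditions and linear convergence.** Restart schemes under growth conditions are developed in [4, 5]. Linear rates for primal–dual methods are known under sharpness [6], growth of a smoothed gap [7], and growth of the Lagrangian at every fixed saddle point [8]. These are stronger requirements than growth of the two objectives; see also [3, Section 3]. Xiong and Freund [13] bound the complexity of the restarted primal–dual hybrid gradient method (PDHG) through the shape of level sets.

For SDPs and related cones, ADMM and PDHG converge linearly near a strictly complementary limit [9, 10, 11]. The closest global result is due to Ding and Yang [12], whose log-determinant PDHG converges linearly on every SDP with a strictly complementary solution. Remark 1 compares these results with ours.

**Techniques.** We use the center-of-gravity method [14] with accuracy certificates [15], and a level scheme in the style of [17]. Cutting planes on a *given* low-dimensional block are combined with gradient steps in [16]; in our setting the block has to be discovered. The residual cancellation inside Lemma 2 resembles von Neumann's algorithm [18]. Determinant arguments like Lemma 4 appear in reduced basis theory [19], and the dyadic step in Lemma 5 goes back to Zygmund [20]. The rotation argument for lower bounds is due to Nemirovsky [21]; see also [22].

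**Paper outline.** Section 2 sets up the problem. Section 3 states the main theorems and three geometric lemmas. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes. Routine proofs are in the appendix.

## 2 Preliminaries

### 2.1 Saddle formulation and quadratic growth

We work with the problem

$$\min_{x\in\mathcal U}\max_{y\in\mathcal V}L(x,y).\tag{S}$$

The set $\mathcal Z=\mathcal U\times\mathcal V$ is nonempty, compact and convex, and lies in the ball $\mathbb B_R$ about the origin. The function $L$ is convex–concave and differentiable, and $F=(\nabla_xL,-\nabla_yL)$ is $\ell$-Lipschitz on $\mathcal Z$. An *oracle call* returns either $(L(z),F(z))$ at a point $z\in\mathcal Z$ or a projection onto $\mathcal Z$.

For $z=(x,y)$ and $w=(x',y')$ in $\mathcal Z$, define

$$f_{\rm P}(x)=\max_{y'\in\mathcal V}L(x,y'),\qquad f_{\rm D}(y)=\min_{x'\in\mathcal U}L(x',y),\qquad \Gamma(z,w)=L(x,y')-L(x',y).$$

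The function $\Gamma$ is convex in $z$, and $\Gamma(z,w)\le\langle F(z),z-w\rangle$. The duality gap is

$$G(z)=f_{\rm P}(x)-f_{\rm D}(y)=\max_{w\in\mathcal Z}\Gamma(z,w).$$

Write $p^\star$ for the saddle value, $\Omega=\Omega_{\rm P}\times\Omega_{\rm D}$ for the set of saddle points, and $m=\dim\Omega$.

**Definition 1 (Primal and dual quadratic growth).** Problem (S) satisfies (QG) with constant $\mu>0$ if, for all $x\in\mathcal U$ and $y\in\mathcal V$,

$$f_{\rm P}(x)-p^\star\ge\tfrac\mu2\operatorname{dist}^2(x,\Omega_{\rm P}),\qquad p^\star-f_{\rm D}(y)\ge\tfrac\mu2\operatorname{dist}^2(y,\Omega_{\rm D}).\tag{QG}$$

Equivalently, $G(z)\ge\frac\mu2\operatorname{dist}^2(z,\Omega)$ on $\mathcal Z$. The condition number is $\kappa=\max\{1,\ell/\mu\}$.

For (P) and (D), we take

$$L(x,y)=\langle c,x\rangle+\langle y,b-Ax\rangle,\qquad\mathcal U=\mathcal K\cap\mathbb B_\varrho,\qquad\mathcal V=\mathbb B_\varrho .$$

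Then $R=\sqrt2\varrho$ and $\ell=\|A\|$. An oracle call costs two matrix–vector products, or one projection onto $\mathcal K$ followed by a rescaling. The two objectives are the penalty functions

$$f_{\rm P}(x)=\langle c,x\rangle+\varrho\|Ax-b\|,\qquad f_{\rm D}(y)=\langle b,y\rangle-\varrho\operatorname{dist}(c-A^*y,\mathcal K^*).$$

The following consequence of [1, Theorems 1 and 2] is proved in Appendix A.

**Proposition 1.** Suppose (P) and (D) have solutions $x^\star,y^\star$ with equal values, and let $\varrho>\max\{\|x^\star\|,\|y^\star\|\}$. Then $\Omega_{\rm P}$ and $\Omega_{\rm D}$ are the solution sets of (P) and (D) intersected with $\mathbb B_\varrho$. If (P) is an SDP with $A$ surjective and a strictly complementary solution, then (QG) holds for some $\mu>0$.

We also record the restart bound. After $k$ steps from a point at distance $\delta$ from $\Omega$, the averaged extragradient iterate has gap $O(\ell R\delta/k)$. Under (QG), halving $\delta$ therefore costs $O(\kappa R/\delta)$ calls, and reaching distance $\epsilon$ costs

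$$O(\kappa R/\epsilon).\tag{1}$$

### 2.2 Proximal augmented Lagrangian steps

For the upper bounds, we replace $L(z)$ by $L(Rz)/(\mu R^2)$ and $\epsilon$ by $\epsilon/R$. We may then assume $R=\mu=1$, $\epsilon\le1$, and that $F$ is $\kappa$-Lipschitz. Fix

$$J=\lceil\log_2(100/\epsilon^4)\rceil,\qquad\lambda=\frac1{16000J^3},\qquad\eta=\lambda2^{-J}.\tag{2}$$

For an arbitrary *anchor* $a$, let $\operatorname{Step}(a)$ be a point $z\in\mathcal Z$ such that

$$\langle F(z)+\lambda(z-a),z-w\rangle\le\eta\qquad\forall w\in\mathcal Z.\tag{3}$$

For conic programs, apart from the ball constraints, this is an inexact step of Rockafellar's proximal method of multipliers [2] with penalty $1/\lambda$. It implies

$$\Gamma(z,w)\le\lambda\langle a-z,z-w\rangle+\eta\qquad\forall w\in\mathcal Z.\tag{4}$$

**Lemma 1.** For any anchor, $\operatorname{Step}(a)$ can be computed with $O\big(\frac\kappa\lambda\log\frac{2\kappa}\eta\big)$ oracle calls.

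This follows from the linear convergence of the extragradient method; see Appendix A.

## 3 Total Complexity under Quadratic Growth

### 3.1 Upper and lower bounds

We state the results in the original scale. For $0<\epsilon\le R$, let

$$\Lambda=\log_2\big(2\kappa(m+1)R/\epsilon\big).$$

**Theorem 1 (Arbitrary solution sets).** Suppose (S) satisfies (QG). There is a deterministic method that, given $\ell,\mu,R,\epsilon$, returns $z\in\mathcal Z$ with

$$G(z)\le\tfrac\mu2\epsilon^2\quad\text{and}\quad\operatorname{dist}(z,\Omega)\le\epsilon\tag{5}$$

after $O(\kappa(m+1)^2\Lambda^9)$ oracle calls.

**Theorem 2 (Uniqueness on one side).** Suppose (S) satisfies (QG) and one of $\Omega_{\rm P},\Omega_{\rm D}$ is a singleton. There is a deterministic method that, given $\ell,\mu,R,\epsilon,m$ and the side that is unique, achieves (5) after $O(\kappa(m+1)\Lambda^9)$ oracle calls. Any upper bound on $\dim\Omega$ may serve as $m$.

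**Theorem 3 (Lower bound).** Let $h,m\ge1$ be integers. Consider a deterministic method for (P) that is given $b,c$ and the constants, and accesses $A$, $A^*$ and the projection $\Pi_{\mathcal K}$ only through queries. Suppose it makes at most $(hm-2)/4$ queries. Then there is a program over a polyhedral cone such that:

(a) (QG) holds with $\kappa\le6h$, the primal solution $x^\star$ is unique, and $\dim\Omega=m$;

(b) the output $x$ of the method satisfies $\|x-x^\star\|\ge R/(16m)$.

**Corollary 1.** Let $\kappa\ge24$, $m\ge1$ and $\epsilon\le R/32$. Consider problems (S) that satisfy (QG) with condition number at most $\kappa$, have $\dim\Omega\le m$, and have a unique primal solution. The worst-case deterministic oracle complexity of reaching $\operatorname{dist}(z,\Omega)\le\epsilon$ is

$$\kappa\min\{m,R/\epsilon\}$$

up to a factor $O(\Lambda^9)$.

*Proof.* Theorem 2 and (1) give the upper bound. For the lower bound, apply Theorem 3 with $h=\lfloor\kappa/6\rfloor\ge4$ and dimension $m'=\min\{m,\lfloor R/(32\epsilon)\rfloor\}$. More than $(hm'-2)/4\ge hm'/8$ queries are needed, and an oracle call can be simulated by two queries. ∎

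**Remark 1 (Comparison).** On a fixed instance covered by [9–12], those results give cost $C\log(1/\epsilon)$, which is a better dependence on $\epsilon$ than ours. Their constant $C$ involves the geometry at a strictly complementary limit, such as its eigenvalue separation. Theorems 1 and 2 are uniform over a class described by $\kappa$, $R$ and $m$, and they hold for every cone without strict complementarity. Theorem 3 shows that, for general cones, no such uniform bound can omit $m$. It makes no claim about methods that exploit the structure of the semidefinite cone. □

**Remark 2 (Weaker growth).** The proof of the gap bound in Theorem 1 needs only an affine subspace $M$ of dimension $m$ such that

$$G(z)\ge\tfrac\mu2\operatorname{dist}^2(z,M)\quad\text{whenever }\operatorname{dist}(z,M)\ge\epsilon/4 .$$

If $G\ge\theta\operatorname{dist}^p(\cdot,\Omega)$ with $p\ge2$, we can therefore take $M=\operatorname{aff}\Omega$ and $\mu=2\theta(\epsilon/4)^{p-2}$. For fixed $p$, distance $\epsilon$ is then reached in $\tilde O\big((m+1)^2(1+\ell/(\theta\epsilon^{p-2}))\big)$ calls. □

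### 3.2 Three geometric lemmas

The difficulty is visible in (4). Suppose the anchor is at distance $\delta$ from $\Omega$. The residual $\lambda(a-z)$ has size about $\lambda\delta$, and maximizing over $w$ bounds the gap only by $O(\lambda\delta)$. To make progress under (QG), we need a gap of order $\delta^2$. We therefore average several steps so that the term linear in $w$ cancels.

**Lemma 2 (Balancing).** Let $E$ be a Euclidean space and $J\ge1$ an integer. Suppose each query $q\in E$ receives an arbitrary reply $r\in E$ with $\|r\|\le1$. There is a deterministic procedure that makes at most $3J^2$ queries and selects query–reply pairs $(q_i,r_i)$ and convex weights $t_i$ such that

$$\sum_it_i\langle q_i-r_i,r_i-w\rangle\le122J^3\Big\|\sum_it_ir_i\Big\|^2+2^{-J}\qquad\forall\,\|w\|\le1.\tag{6}$$

*Proof.* First query $q=0$. If the reply has norm at most $2^{-J}$, this pair alone satisfies (6).

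Otherwise we proceed in rounds. Each round starts with a number $\tau\ge1$ and a *pivot* $(q_0,r_0)$ satisfying

$$s:=\|r_0\|>2^{-J},\qquad\|q_0-r_0\|\le\tau s.$$

The first pair is a pivot with $\tau=1$.

*One round.* Set $\rho=2(\tau+2)s$, $v_0=q_0-r_0$ and $t_0=1$. For $i=1,2,\dots$, as long as $\|v_{i-1}\|>2^{-J}$, query

$$q_i=-\rho\,v_{i-1}/\|v_{i-1}\|.$$

- If $\|r_i\|\ge2s$, abandon the round. Since $\|q_i-r_i\|\le\rho+\|r_i\|\le(\tau+3)\|r_i\|$, we can start a new round with pivot $(q_i,r_i)$ and parameter $\tau+3$.
- If $\|r_i\|<2s$, set $t_i=\|v_{i-1}\|/\rho$ and $v_i=v_{i-1}+t_i(q_i-r_i)$. Then $v_i=-t_ir_i$, so $\|v_i\|\le\|v_{i-1}\|/(\tau+2)$.

*Number of queries.* Each new pivot at least doubles $s$, which lies in $(2^{-J},1]$. Hence there are at most $J$ rounds, and $\tau+1\le3J$ throughout. Within a round, $\|v_i\|\le\tau s(\tau+2)^{-i}\le3^{1-i}$ for $i\ge1$, so a round makes at most $J+1$ queries. The total is at most $1+J(J+1)\le3J^2$.

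*The last round.* This round is not abandoned, so it ends with

$$\Big\|\sum_{i\ge0}t_i(q_i-r_i)\Big\|\le2^{-J}.\tag{7}$$

Summing geometric series gives

$$\sum_{i\ge1}t_i\|r_i\|=\sum_{i\ge1}\|v_i\|\le\frac{\tau s}{\tau+1},\qquad\sum_{i\ge1}t_i\le\frac{\tau s}\rho\cdot\frac{\tau+2}{\tau+1}\le\frac12 .$$

Consequently,

$$\Big\|\sum_{i\ge0}t_ir_i\Big\|\ge\frac s{\tau+1},\qquad\sum_{i\ge0}t_i\langle q_i-r_i,r_i\rangle\le\tau s^2+\rho\,\frac{\tau s}{\tau+1}\le3(\tau+1)s^2 .$$

Divide the weights by their sum, which lies in $[1,3/2]$. Then (7) still holds, and

$$\sum_it_i\langle q_i-r_i,r_i\rangle\le\tfrac92(\tau+1)^3\Big\|\sum_it_ir_i\Big\|^2\le122J^3\Big\|\sum_it_ir_i\Big\|^2 .$$

Together with (7), this proves (6). ∎

The other two lemmas use standard arguments and are proved in Appendix B.

**Lemma 3 (Cutting planes).** Let $n\ge1$ and $N=2n\lceil J+\log_2(4n)\rceil$. For $j=1,\dots,N$, let $a_j$ be the centroid of

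$$C_j=\{a\in[-1,1]^n:\langle g_i,a_i-a\rangle\ge0\text{ for all }i<j\},$$

and let $g_j$ be any vector with $\|g_j\|\le2\sqrt n$. Then there are convex weights $\alpha_j$, computable from these data, such that

$$\sum_j\alpha_j\langle g_j,a_j-a\rangle\le2^{-J}\qquad\forall a\in[-1,1]^n .$$

**Lemma 4 (Counting directions).** Let $M$ be an affine subspace of dimension at most $m$, and let $0<\sigma\le1$. Let $z_1,\dots,z_n$ lie in the unit ball, and let $s_k$ be the distance from $z_k$ to $\operatorname{span}\{z_1,\dots,z_{k-1}\}$. If $s_k\ge\sigma$ and $\operatorname{dist}(z_k,M)\le s_k/4$ for every $k$, then

$$n\le(m+1)\log_2(5/\sigma).$$

## 4 Augmented Lagrangian Methods with Adaptive Anchors

We use the normalization of Section 2.2. Since $J=O(\Lambda)$, Lemma 1 shows that one Step costs $O(\kappa\Lambda^4)$ oracle calls. By (2), $122\lambda J^3\le1/128$.

For a subspace $W$, let $\Pi$ be the orthogonal projection onto $W$ and let $Q=I-\Pi$. For $a\in W$, $q\in W^\perp$ and any $z,w$,

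$$\langle a+q-z,z-w\rangle\le\langle a-\Pi z,a-w\rangle+\langle q-Qz,Qz-Qw\rangle,\tag{8}$$

because the right side exceeds the left by $\|a-\Pi z\|^2$. We control the first term on the right with Lemma 3 and the second with Lemma 2. The two theorems nest these lemmas in opposite orders.

### 4.1 Arbitrary solution sets

The main step needs no growth assumption.

**Proposition 2.** Let $W$ be a subspace of the primal–dual space, and let $n=\max\{1,\dim W\}$. With $O(J^2n(J+\log n))$ Steps, one can find $\hat z\in\mathcal Z$ such that

$$G(\hat z)\le\tfrac1{128}\operatorname{dist}^2(\hat z,W)+3\eta.\tag{9}$$

*Proof.* We first describe the reply to a query $q\in W^\perp$. Identify $W$ with $\mathbb R^n$ through an orthonormal basis, so that $\Pi\mathcal Z\subseteq[-1,1]^n$. Run Lemma 3 with

$$z_j=\operatorname{Step}(a_j+q),\qquad g_j=a_j-\Pi z_j .$$

This is allowed because $\|g_j\|\le\sqrt n+1$. If $W=\{0\}$, a single Step with $a_1=g_1=0$ is used instead.

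Let $\bar z=\sum_j\alpha_jz_j$. Combine (4) with (8) and average over $j$. Since $\Gamma$ is convex in $z$ and the last term of (8) is concave in $z$, we obtain

$$\Gamma(\bar z,w)\le\lambda\langle q-Q\bar z,Q\bar z-Qw\rangle+2\eta\qquad\forall w\in\mathcal Z.\tag{10}$$

The reply is $r=Q\bar z$, which has norm at most one.

Now apply Lemma 2 in $E=W^\perp$. Let $\bar z_i$ be the point that produced the reply $r_i$, and set $\hat z=\sum_it_i\bar z_i$. Then $\sum_it_ir_i=Q\hat z$. Averaging (10) and using (6) gives

$$\Gamma(\hat z,w)\le122\lambda J^3\|Q\hat z\|^2+3\eta\qquad\forall w\in\mathcal Z,$$

which proves (9). ∎

Under (QG), the point $\hat z$ is either accurate or much closer to $\Omega$ than to $W$. In the second case it reveals a direction of the solution set that $W$ is missing.

**Algorithm 1.** Start with $W=\{0\}$ and repeat:

1. Compute $\hat z$ by Proposition 2, and let $s=\operatorname{dist}(\hat z,W)$.
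2. If $s\le\epsilon$, return $\hat z$. Otherwise replace $W$ by $W+\operatorname{span}\{\hat z\}$.

*Proof of Theorem 1.* Since $3\eta\le\epsilon^2/128$, inequality (9) gives

$$G(\hat z)\le\max\{s,\epsilon\}^2/64 .$$

If the algorithm returns, (5) follows. If $s>\epsilon$, then (QG) gives

$$\operatorname{dist}(\hat z,\operatorname{aff}\Omega)\le\operatorname{dist}(\hat z,\Omega)\le s/4 .$$

By Lemma 4, this happens at most $(m+1)\log_2(5/\epsilon)$ times.

Thus both the number of iterations and $\dim W$ are $O((m+1)\Lambda)$. Each iteration takes $O((m+1)\Lambda^4)$ Steps, and each Step costs $O(\kappa\Lambda^4)$ calls. The product is $O(\kappa(m+1)^2\Lambda^9)$. ∎

### 4.2 Uniqueness on one side

Algorithm 1 starts new cutting-plane runs for every direction it adds. When one side has a unique solution, a single run can collect many directions.

After exchanging the variables and replacing $L$ by $-L$ if necessary, assume $\Omega_{\rm P}=\{x^\star\}$. Let $M=\operatorname{aff}\Omega_{\rm D}$. Suppose we have $x_0\in\mathcal U$ and a number $\Delta$ with

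$$f_{\rm P}(x_0)\le p^\star+\Delta,\qquad2^{-J}\le\Delta\le1.\tag{11}$$

By (QG), $\|x_0-x^\star\|^2\le2\Delta$. Define

$$\tilde L(x,y)=L(x,y)+\tfrac\lambda2\|x-x_0\|^2,\qquad\phi(y)=\min_{x\in\mathcal U}\tilde L(x,y).$$

The concave function $\phi$ retains the dual growth away from $M$, up to a small error.

**Lemma 5.** Under (11), every $y\in\mathcal V$ satisfies

$$\phi(y)\le p^\star-\tfrac14\operatorname{dist}^2(y,M)+9\lambda\Delta .$$

*Proof.* Fix $y^\star\in\Omega_{\rm D}$. For $u$ orthogonal to $M-y^\star$, define

$$H(x,u)=\max_{y\in\mathcal V}\{L(x,y)+\langle u,y-y^\star\rangle\}-p^\star,$$

and let $x(u)$ minimize $H(\cdot,u)$ over $\mathcal U$. We have $\langle u,y-y^\star\rangle\le\|u\|\operatorname{dist}(y,\Omega_{\rm D})$. The minimax theorem and dual growth therefore give

$$H(x(u),u)=\max_{y\in\mathcal V}\{f_{\rm D}(y)-p^\star+\langle u,y-y^\star\rangle\}\le\tfrac12\|u\|^2.\tag{12}$$

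The function $H$ is jointly convex, and $H(x,0)=f_{\rm P}(x)-p^\star$. By primal growth,

$$\tfrac12\big\|\tfrac23x(u)+\tfrac13x(-2u)-x^\star\big\|^2\le\tfrac23H(x(u),u)+\tfrac13H(x(-2u),-2u)\le\|u\|^2 .$$

Hence $\|x(u)-x^\star\|\le\frac12\|x(-2u)-x^\star\|+3\|u\|$. Iterating $J$ times and using $\operatorname{diam}\mathcal U\le2$ yields

$$\|x(u)-x^\star\|\le2^{1-J}+3J\|u\| .$$

It follows that

$$\|x(u)-x_0\|^2\le3\big(4^{1-J}+9J^2\|u\|^2+2\Delta\big)\le27J^2\|u\|^2+18\Delta .$$

Given $y$, let $u$ be $y$ minus its projection onto $M$. Then $\langle u,y-y^\star\rangle=\|u\|^2$, and (12) gives $L(x(u),y)\le p^\star-\frac12\|u\|^2$. The claim follows from $\phi(y)\le\tilde L(x(u),y)$ and $\frac{27}2\lambda J^2\le\frac14$. ∎

**Proposition 3 (Level test).** Assume (11), and let $\nu\in\mathbb R$. There is a procedure that uses $O((m+1)\Lambda^4)$ Steps and has one of two outcomes.

(a) It reports failure. This happens only if $p^\star>\nu-\Delta/4$.

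(b) It returns $(\hat x,\hat y)\in\mathcal Z$ with $f_{\rm P}(\hat x)\le\nu+3\eta$ and $\phi(\hat y)\ge2p^\star-\nu-7\eta$.

*Proof.* We maintain a subspace $W$ of the dual space, initially $\{0\}$.

*A trial at $a\in W$.* Run Lemma 2 in $W^\perp$. Answer a query $q$ by computing $(x,y)=\operatorname{Step}(x_0,a+q)$ and replying $Qy$. In (3), take first $w=(x',y)$ and then $w=(x,y')$. Convexity and concavity give

$$\tilde L(x,y)\le\phi(y)+\eta,\qquad\tilde L(x,y')\le\tilde L(x,y)+\lambda\langle a+q-y,y-y'\rangle+\eta\quad\forall y'\in\mathcal V .$$

With the weights from Lemma 2, define

$$(\bar x,\bar y)=\sum_it_i(x_i,y_i),\qquad\bar L=\sum_it_i\tilde L(x_i,y_i),\qquad g=a-\Pi\bar y,\qquad s=\|Q\bar y\| .$$

Average the two inequalities and use (8), (6) and $L\le\tilde L$. This gives

$$\bar L\le\phi(\bar y)+\eta,\tag{13}$$

$$L(\bar x,y')\le\bar L+\tfrac1{128}s^2+\lambda\langle g,a-y'\rangle+2\eta\qquad\forall y'\in\mathcal V.\tag{14}$$

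The trial is *accepted* if $\bar L+s^2/64\le\nu$, and *rejected* otherwise.

*The procedure.* Let $n=(m+1)(J+3)$. We run Lemma 3 in $[-1,1]^n$. The first $\dim W$ coordinates refer to an orthonormal basis of $W$, which is extended whenever $W$ grows. All cuts made so far vanish in the remaining coordinates. By symmetry, so does the centroid, which therefore represents a point of $W$.

Make a trial at the current centroid.

- If it is accepted, use $g$ as the next cut in Lemma 3. Note that $\|g\|\le\sqrt n+1$.
- If it is rejected for the $(n+1)$st time overall, report failure.
- If it is rejected otherwise, replace $W$ by $W+\operatorname{span}\{\bar y\}$ and keep all cuts.

Stop after $N$ accepted trials, with $N$ as in Lemma 3. There are $O((m+1)\Lambda^2)$ trials, each using at most $3J^2$ Steps.

*Outcome (a).* Suppose $p^\star\le\nu-\Delta/4$. For a rejected trial, (13), Lemma 5 and $\eta\le\lambda\Delta$ give

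$$\nu<\bar L+\tfrac1{64}s^2\le\nu-\tfrac14\Delta-\tfrac14\operatorname{dist}^2(\bar y,M)+10\lambda\Delta+\tfrac1{64}s^2 .$$

Thus $s^2\ge16\operatorname{dist}^2(\bar y,M)+\Delta$. In particular, $s\ge2^{-J}$ and $\operatorname{dist}(\bar y,M)\le s/4$. Lemma 4 permits at most $n$ rejections, so the procedure does not fail.

*Outcome (b).* Let $(\hat x,\hat y)$ and $\hat L$ be the averages of the accepted $(\bar x,\bar y)$ and $\bar L$, with the weights of Lemma 3. Every accepted trial satisfies

$$\bar L+\tfrac1{128}s^2\le\tfrac12(\bar L+\nu)\le\nu .$$

The coordinates of any $y'\in\mathcal V$ in the final basis lie in $[-1,1]$. Averaging (14) therefore gives

$$p^\star\le f_{\rm P}(\hat x)\le\tfrac12(\hat L+\nu)+3\eta\le\nu+3\eta .$$

Hence $\hat L\ge2p^\star-\nu-6\eta$. Finally, (13) and the concavity of $\phi$ give $\phi(\hat y)\ge\hat L-\eta$. ∎

*Proof of Theorem 2.* We maintain $x_0$, $U$ and $\Delta$ with

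$$f_{\rm P}(x_0)\le U\le p^\star+\Delta.\tag{15}$$

*Initialization.* Let $(x_0,y_0)=\operatorname{Step}(0)$. By (4), its gap is at most $\lambda+\eta\le1/2$. Thus (15) holds with $U=L(x_0,y_0)+1/2$ and $\Delta=1$.

*Primal accuracy.* While $\Delta>\epsilon^4/64$, run the level test with $\nu=U-\Delta/2$.

- If it fails, then $U<p^\star+3\Delta/4$. Keep $x_0$ and $U$.
- If it succeeds, then $f_{\rm P}(\hat x)\le U-\Delta/4$. Replace $x_0$ by $\hat x$ and $U$ by $U-\Delta/4$.

In both cases, replace $\Delta$ by $3\Delta/4$, which preserves (15). The loop ends after $O(\Lambda)$ tests. Throughout, $\Delta\ge\epsilon^4/100\ge2^{-J}$, so (11) holds.

*Dual accuracy.* Run one more test with $\nu=U+\Delta/4$. It cannot fail, because $p^\star\le U$. It returns $\hat y$ with

$$\ph i(\hat y)\ge p^\star-\tfrac54\Delta-7\eta\ge p^\star-2\Delta .$$

For any $x\in\mathcal U$, the point $x'=x^\star+\sqrt\Delta\,(x-x^\star)$ lies in $\mathcal U$ and satisfies $\|x'-x_0\|\le4\sqrt\Delta$. Since $L(x^\star,\hat y)\le p^\star$,

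$$p^\star-2\Delta\le\phi(\hat y)\le\tilde L(x',\hat y)\le p^\star+\sqrt\Delta\,\big(L(x,\hat y)-p^\star\big)+\Delta .$$

Thus $f_{\rm D}(\hat y)\ge p^\star-3\sqrt\Delta$, and $G(x_0,\hat y)\le4\sqrt\Delta\le\epsilon^2/2$.

The total cost is $O(\Lambda)\cdot O((m+1)\Lambda^4)\cdot O(\kappa\Lambda^4)$ oracle calls. ∎

## 5 A Hard Conic Program

We now prove Theorem 3. The cone contains a chain of $hm$ constraints, and each query exposes only a bounded number of its links.

### 5.1 The instance

Let $k=hm$ and $\omega=1/(8m\sqrt k)$. Split $\{1,\dots,k\}$ into $m$ consecutive blocks of length $h$. Write $x=(t,p,u,v)\in\mathbb R\times(\mathbb R^k)^3$.

The polyhedral cone $\mathcal K$ consists of all $x$ such that $v_i=0$ whenever $h$ divides $i$, and there are numbers $w_0,\dots,w_k$ with

$$\omega t=w_0\ge w_1\ge\dots\ge w_k\ge0,\qquad p_i=w_{i-1}+w_i,\qquad u_i\ge w_{i-1}-w_i.\tag{16}$$

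Let $(Bv)_i=v_i-v_{i-1}$ with $v_0=0$, and set

$$Ax=(t,\,u-Bv),\qquad b=(\tfrac12,0),\qquad c=0,\qquad\varrho=1 .$$

Then $\|A\|\le\sqrt5$ and $R=\sqrt2$. The point $x^\star=(\frac12,\omega\mathbf 1,0,0)$ is feasible and has norm less than one, so $p^\star=0$.

### 5.2 Growth properties

*Primal growth.* Let $x\in\mathcal K$ with $\|x\|\le1$. Put $e=u-Bv$ and $\xi=f_{\rm P}(x)=\|Ax-b\|$. On each block $I$, the entries of $Bv$ sum to zero, so

$$\sum_{i\in I}u_i=\sum_{i\in I}e_i\le\sqrt h\,\|e_I\| .$$

We have $u\ge0$, and each $v_i$ is a partial sum of $u-e$ within its block. Hence

$$\|u\|\le\sqrt h\,\xi,\qquad\|v\|\le2h\xi,\qquad\sum_iu_i\le\sqrt k\,\xi .$$

By (16), $0\le2\omega t-p_i\le\min\{2\omega,\,2\sqrt k\,\xi\}$. Multiplying these two upper bounds and summing over $i$ gives

$$\|p-2\omega t\mathbf 1\|^2\le4\omega k^{3/2}\xi=h\xi/2 .$$

Since $t\in[0,1]$, we also have $(t-\frac12)^2\le\xi/2$ and $\|2\omega t\mathbf 1-\omega\mathbf 1\|^2\le\xi/32$. Using $\|u\|,\|v\|\le1$, we conclude that

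$$\|x-x^\star\|^2\le\tfrac12\xi+\big(h+\tfrac1{16}\big)\xi+\sqrt h\,\xi+2h\xi\le5h\,f_{\rm P}(x).\tag{17}$$

*Dual growth.* Here $-f_{\rm D}(y)=\max_{x\in\mathcal U}\langle y,Ax-b\rangle$. Let $\mathcal Y$ be the $m$-dimensional cone of vectors $(0,y')$ such that $y'\le0$ and $y'$ is constant on each block. Since $u\ge0$ and the block sums of $Bv$ vanish, $f_{\rm D}=0$ on $\mathcal Y\cap\mathbb B_1$.

The polar cone $\mathcal Y^\circ$ consists of the vectors $(e_0,e)$ such that every block sum of $e$ is nonnegative. Take such a vector of norm at most $1/(4h)$, and build $x$ as follows.

- Let $t=\frac12+e_0$ and $p=2\omega t\mathbf 1$, which corresponds to $w_i=\omega t$ for all $i$.
- Let $u$ be the blockwise average of $e$.
- Let $v$ be the vector of partial sums of $u-e$.

Then $x\in\mathcal K$ and $Ax-b=(e_0,e)$. Moreover, $t\le\frac34$, $\|p\|\le t/4$, $\|u\|\le\frac14$ and $\|v\|\le h\|e\|\le\frac14$, so $\|x\|\le1$.

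For $\|y\|\le1$, choose $(e_0,e)$ of norm $1/(4h)$ in the direction of $y-\Pi_{\mathcal Y}y$. This gives

$$-f_{\rm D}(y)\ge\frac{\operatorname{dist}(y,\mathcal Y)}{4h}\ge\frac{\operatorname{dist}^2(y,\mathcal Y\cap\mathbb B_1)}{4h}.\tag{18}$$

By (17) and (18), $\Omega_{\rm P}=\{x^\star\}$, $\Omega_{\rm D}=\mathcal Y\cap\mathbb B_1$, and (QG) holds with $\mu=2/(5h)$. Hence $\kappa\le6h$ and $\dim\Omega=m$.

### 5.3 Proof of Theorem 3

Let $\mathbb X_j$ be the subspace on which $p_i=u_i=v_i=0$ for all $i>j$. Let $\mathbb Y_j$ be the subspace of vectors $(y_0,y')$ with $y'_i=0$ for all $i>j$. For $j<k$, we claim

$$A\mathbb X_j\subseteq\mathbb Y_{j+1},\qquad A^*\mathbb Y_j\subseteq\mathbb X_j,\qquad\Pi_{\mathcal K}(\mathbb X_j)\subseteq\mathbb X_{j+1}.\tag{19}$$

The first two inclusions are immediate. For the third, take any $x\in\mathcal K$. Set $w_i=v_i=0$ for $i>j$, set $p_{j+1}=u_{j+1}=w_j$, and set all later entries of $p$ and $u$ to zero. The new point lies in $\mathcal K\cap\mathbb X_{j+1}$. It is no farther than $x$ from any point of $\mathbb X_j$, because the original entries satisfy

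$$p_{j+1}^2+u_{j+1}^2\ge(w_j+w_{j+1})^2+(w_j-w_{j+1})^2\ge2w_j^2 .$$

Uniqueness of the projection proves (19).

For orthogonal maps $S$ and $T$, the instance with data $(S\mathcal K,\,TAS^*,\,Tb)$ has the same constants, so it satisfies (a). We construct $S$ and $T$ while the method runs. After $i$ queries, they are fixed on $\mathbb X_{2i}$ and $\mathbb Y_{2i}$, and all answers so far are the same for every orthogonal extension. Initially, they are the identity on $\mathbb X_0$ and $\mathbb Y_0$, which fixes $Tb=b$.

Given the next query vector, extend the maps so that it lies in $S\mathbb X_{2i+1}$ or $T\mathbb Y_{2i+1}$. This is possible because each level adds at least one dimension. Then extend both maps arbitrarily to level $2i+2$. By (19), the answer is now determined.

After the last of the $N$ queries, extend $S$ in the same way so that the output $x$ lies in $S\mathbb X_{2N+1}$, and complete both maps arbitrarily. Since $2N+1\le k/2$, at least $k/2$ of the $p$-coordinates of $S^*x$ vanish. Therefore

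$$\|x-Sx^\star\|\ge\omega\sqrt{k/2}=\frac R{16m}.\qquad∎$$

## 6 Conclusion

Under primal and dual quadratic growth, the number of first-order oracle calls can be made polylogarithmic in the accuracy and independent of the ambient dimension, even when solutions are not unique. The price is a polynomial in the dimension of the solution set. For deterministic methods with oracle access to the cone, this price is unavoidable. With a unique solution on one side, the bounds match up to logarithms.

Three questions remain open. The first is the exact exponent of $m$, between one and two, when neither solution is unique. The second is whether the structure of the semidefinite cone permits a smaller dependence on $m$. The third is whether a practical ALM can attain these bounds: our methods compute centroids in dimension $\tilde O(m+1)$, and we have not optimized their constants or logarithmic factors.

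## References

[1] F.-Y. Liao, L. Ding, Y. Zheng. Inexact augmented Lagrangian methods for conic programs: quadratic growth and linear convergence. arXiv:2410.22683, 2024.

[2] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.* 1, 1976.

[3] Y. Cui, D. Sun, K.-C. Toh. On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming. *Math. Program.* 178, 2019.

[4] V. Roulet, A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM J. Optim.* 30, 2020.

[5] B. Adcock, M. J. Colbrook, M. Neyra-Nesterenko. Restarts subject to approximate sharpness: a parameter-free and optimal scheme for first-order methods. arXiv:2301.02268, 2023.

[6] D. Applegate, O. Hinder, H. Lu, M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.* 201, 2023.

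[7] O. Fercoq. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. *Open J. Math. Optim.* 4, 2023.

[8] C. Melcher, A. Jalilzadeh, E. Yazdandoost Hamedani. Linear convergence of a unified primal–dual algorithm for convex–concave saddle point problems with quadratic growth. arXiv:2510.11990, 2025.

[9] S. Kang, X. Jiang, H. Yang. Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity. arXiv:2503.20142, 2025.

[10] X. Jiang. Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035, 2026.

[11] L. Ding, H. Lu, J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054, 2026.

[12] L. Ding, J. Yang. A triangular log-det PDHG for semidefinite programming: complementarity selection and global linear convergence. arXiv:2611.03638, 2026.

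[13] Z. Xiong, R. M. Freund. Level-set geometry and the theoretical performance of PDHG for conic linear optimization. arXiv:2609.19097, 2026.

[14] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.

[15] A. Nemirovski, S. Onn, U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35, 2010.

[16] E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov, M. Alkousa. Solving smooth min-min and min-max problems by mixed oracle algorithms. In *Mathematical Optimization Theory and Operations Research*, 2021.

[17] C. Lemaréchal, A. Nemirovskii, Y. Nesterov. New variants of bundle methods. *Math. Program.* 69, 1995.

[18] M. Epelman, R. M. Freund. Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system. *Math. Program.* 88, 2000.

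[19] R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37, 2013.

[20] A. Zygmund. Smooth functions. *Duke Math. J.* 12, 1945.

[21] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8, 1992.

[22] Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* 185, 2021.

[23] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody* 12, 1976.

## Appendix A: Proofs for Section 2

**Proof of Proposition 1.** Let $S_{\rm P}$ and $S_{\rm D}$ be the solution sets of (P) and (D). For $x\in\mathcal K$ and any $y$, optimality of $x^\star$ and $y^\star$ gives

$$\langle c,x\rangle-p^\star+\|y^\star\|\,\|Ax-b\|\ge0,\qquad p^\star-\langle b,y\rangle+\|x^\star\|\operatorname{dist}(c-A^*y,\mathcal K^*)\ge0.\tag{20}$$

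Since $\varrho$ exceeds both norms, the penalties are exact. This proves the first claim.

For a strictly complementary SDP, apply [1, Theorems 1 and 2], taking the dual slack to be the projection of $c-A^*y$ onto $\mathcal K^*$. They provide $\gamma,\theta>0$ such that, for all $x\in\mathcal U$ and $y\in\mathcal V$,

$$\langle c,x\rangle-p^\star+\gamma\|Ax-b\|\ge\theta\operatorname{dist}^2(x,S_{\rm P}),$$

$$p^\star-\langle b,y\rangle+\gamma\operatorname{dist}(c-A^*y,\mathcal K^*)\ge\theta\operatorname{dist}^2(y,S_{\rm D}).$$

A convex combination with (20) replaces $\gamma$ by $\varrho$, at the cost of a smaller $\theta>0$.

It remains to pass to the truncated solution sets. Let $\bar x$ be the projection of $x\in\mathcal U$ onto $S_{\rm P}$, let $\delta=\|x-\bar x\|$, and let $t=\delta/(\delta+\varrho-\|x^\star\|)$. Then $(1-t)\bar x+tx^\star$ has norm at most $\varrho$, so it lies in $\Omega_{\rm P}$. Its distance from $x$ is at most $\delta+2\varrho\delta/(\varrho-\|x^\star\|)$. The same argument applies to the dual. ∎

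**Proof of Lemma 1.** The map $F_a(z)=F(z)+\lambda(z-a)$ is $\lambda$-strongly monotone and $\beta$-Lipschitz, with $\beta=\kappa+\lambda$. Let $z_a$ solve its variational inequality on $\mathcal Z$. Start at any point of $\mathcal Z$ and iterate

$$\tilde z=\Pi_{\mathcal Z}\big(z-F_a(z)/(2\beta)\big),\qquad z^+=\Pi_{\mathcal Z}\big(z-F_a(\tilde z)/(2\beta)\big).$$

The basic extragradient inequality [23] states that

$$\|z^+-z_a\|^2\le\|z-z_a\|^2-\tfrac34\|z-\tilde z\|^2-\tfrac1\beta\langle F_a(\tilde z),\tilde z-z_a\rangle .$$

The inner product is at least $\lambda\|\tilde z-z_a\|^2$. Therefore

$$\|z^+-z_a\|^2\le\Big(1-\frac{3\lambda}{8\beta}\Big)\|z-z_a\|^2,\qquad\|z-\tilde z\|\le2\|z-z_a\| .$$

The projection defining $\tilde z$ gives $\langle F_a(\tilde z),\tilde z-w\rangle\le6\beta\|z-\tilde z\|$ for all $w\in\mathcal Z$. We return $\tilde z$ once the right side is at most $\eta$. The initial distance to $z_a$ is at most $2$, which gives the stated bound. ∎

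## Appendix B: Proofs for Section 3.2

**Proof of Lemma 3.** If some $g_j=0$, put all the weight on it. Otherwise we use Grünbaum's theorem [14]: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Thus

$$\operatorname{vol}C_{N+1}\le(1-1/e)^N2^n .$$

Let $\zeta=\max_{a\in[-1,1]^n}\min_j\langle g_j,a_j-a\rangle$, attained at $a^\circ$. Note that $\zeta\le4n$. If $\zeta>0$, the cube shrunk toward $a^\circ$ by the factor $\zeta/(4n)$ lies in $C_{N+1}$. Comparing volumes and using $(1-1/e)^2\le1/2$ gives

$$\zeta\le4n(1-1/e)^{N/n}\le2^{-J}.$$

Linear programming duality supplies the weights. ∎

**Proof of Lemma 4.** Let $V=\operatorname{span}M$, so that $\dim V\le m+1$. Let $W_k=\operatorname{span}\{z_1,\dots,z_k\}$, with $W_0=\{0\}$. On $V$, consider the positive definite quadratic forms

$$\Psi_k(p)=\operatorname{dist}^2(p,W_k)+(\sigma/4)^2\|p\|^2 ,$$

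which are nonincreasing in $k$.

The projection $p_k$ of $z_k$ onto $V$ satisfies $\|p_k\|\le1$ and $\|p_k-z_k\|\le s_k/4$. Hence

$$\Psi_{k-1}(p_k)\ge\tfrac9{16}s_k^2,\qquad\Psi_k(p_k)\le\tfrac2{16}s_k^2 .$$

All eigenvalues of $\Psi_k$ relative to $\Psi_{k-1}$ are at most one, and the smallest is at most $2/9$. Thus $\det\Psi_k\le\frac14\det\Psi_{k-1}$, and

$$4^n\le\frac{\det\Psi_0}{\det\Psi_n}\le\Big(1+\frac{16}{\sigma^2}\Big)^{m+1}\le(5/\sigma)^{2(m+1)}.\qquad∎$$
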